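\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hier-Prox without the Sign-Flip Penalty:\\ a Sharp Convergence Theorem for the Hard Hierarchy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

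\begin{document}
\maketitle

\begin{abstract}
Although the Hier-Prox operator of LassoNet solves a nonconvex proximal problem exactly, it is discontinuous. The convergence theorem of Lui, Chi, Basu and Cao pays for this with a sign-flip error term, a margin assumption and a bound on the iterates. We determine when all three can be removed. Stochastic Hier-Prox converges linearly to an $O(\sigma^2)$ neighborhood, for all starting points and all noise laws, if and only if the objective satisfies a \emph{post-step PL inequality}. This condition is strictly weaker than the global proximal-PL and Kurdyka--\L{}ojasiewicz inequalities, and it permits spurious local minima. Decreasing the step size need not shrink the neighborhood, because noise can lock a gate on the wrong sign forever. A moving average of the pre-prox point removes the neighborhood: with one sample per step, the last iterate has error $O(1/t)$ and satisfies the hard constraint. We prove matching lower bounds for the noise terms. The upper bounds also cover vector-valued gates.
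\end{abstract}

\section{Introduction}
\label{sec:intro}

LassoNet \cite{lassonet} selects features through the nonconvex constraint $\norm{W_{j,\cdot}}_\infty\le M|\theta_j|$, yet it is trained as if the problem were convex: a stochastic gradient step is followed by an exact proximal step, called Hier-Prox. Lui, Chi, Basu and Cao \cite{lui} observed that this step jumps when a gate $\theta_j$ changes sign. For step size $\eta$ and an $L$-smooth loss with $\ell:=\eta L<1$, their main convergence theorem \cite[Proposition~6.3 and Appendix~E]{lui} bounds the expected gap by
\begin{equation}
\label{eq:source}
\Delta_t\le\rho^t\Delta_0+\frac1{1-\rho}\Big(C_{\rm noise}\,\eta^2\sigma^2+(1-\ell)R^2\sum_{j=1}^d\frac{\eta^2\nu_j^2}{\underline m_j^2}\Big),
\end{equation}
where $\rho=1-\frac{(1-\ell)\mu}4$ and $C_{\rm noise}=\frac{1-\ell}4+\frac1{1-\ell}$. Here $\mu$ is a proximal Polyak--\L{}ojasiewicz (PL) constant, $\sigma^2$ and $\nu_j^2$ are the total and per-gate noise variances, and $R$ bounds the iterates. The margins $\underline m_j>0$ keep all noiseless pre-prox gates away from zero. They eliminate the last term only by replacing the constraint with a convex surrogate. They also suggest, without a convergence proof, that an exponential moving average (EMA) stabilizes training.

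A margin is hard to justify in feature selection, where gates are meant to reach zero. We show that neither a margin nor a relaxation is needed. Our contributions are the following.
\begin{enumerate}
\item \textbf{A Necessary and Sufficient Condition}: We characterize the objectives for which unmodified Hier-Prox satisfies a bound of the form \eqref{eq:source} without the last term (Theorems~\ref{thm:main} and~\ref{thm:converse}). Under the global smoothness and PL hypotheses that \cite{lui} impose on their relaxation, our constants for the hard constraint are better than theirs for the relaxation.
\item \textbf{Exact Convergence by Averaging}: An EMA with weight $a$ multiplies the noise floor by $a$. Decreasing weights give error $O(\eta^2\sigma^2/(\mu^2t))$ and almost sure convergence to a global minimizer (Theorem~\ref{thm:main} and Corollary~\ref{cor:support}).
\item \textbf{Matching Lower Bounds}: Each noise term is attained, up to a constant factor, on a strongly convex quadratic loss in three variables. Without averaging, no nonincreasing step size schedule lowers the floor (Theorem~\ref{thm:lower}).
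\end{enumerate}
The bound \eqref{eq:source} assumes PL only at the iterates, whereas our characterization concerns the whole feasible set. We treat the former setting too. There we remove $R$ and the additive sign-flip term, at the cost of slowing the rate by the probability $p$ that a single gate keeps its sign (Theorem~\ref{thm:iterates}). Symmetric noise gives $p\ge\frac12$ without any margin, and some condition of this kind is unavoidable (Example~\ref{ex:iterates}).

\section{Related Work}
\label{sec:related}

\paragraph{Nonconvex Regularizers.} Xu, Jin and Yang \cite{xu} bound the subgradients of stochastic proximal gradient iterates for nonconvex regularizers, using large batches. Their one-step inequalities give linear convergence to a noise ball if one adds a global Kurdyka--\L{}ojasiewicz (KL) inequality with exponent $\frac12$. Atenas et al.\ \cite{atenas} obtain local KL rates with growing samples. Gao, Rodomanov and Stich \cite{gao} replace batches by momentum and small steps, for convex or differentiable regularizers. These routes do not give our theorem. Our hypothesis permits strict local minima at which the global KL inequality fails and small steps stall (Example~\ref{ex:spurious}). The inequality we assume is familiar as an intermediate step in the deterministic error-bound analysis of Luo and Tseng \cite{luo}; see \cite{karimi} for related conditions with convex regularizers.

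\paragraph{Averaging and Envelopes.} The averaged recursion that we analyze is known. It is an instance of Mairal's stochastic majorization-minimization \cite{mairal}, whose surrogate averaging underlies Lemma~\ref{lem:descent}. It is also the normal-map method of Qiu, Jiang and Milzarek \cite{qiu}, who prove convergence and finite identification for convex regularizers. Our Lyapunov function is Toland's dual objective \cite{toland}, which is a reparametrized forward-backward envelope \cite{themelis}. The new ingredient in the upper bound is Lemma~\ref{lem:transfer}, which carries a PL inequality across the discontinuities of Hier-Prox.

\paragraph{Lower Bounds.} Gao et al.\ \cite{gao} exhibit a floor for the gradient norm of proximal SGD, with a convex regularizer chosen according to the step sizes. Our floor for decreasing steps concerns function values, and one instance serves for all schedules. Li \cite{li} shows that stochastic subgradient methods can be attracted to non-minimizing critical points. Masiha, Kiyavash and Thiran \cite{masiha} prove an oracle lower bound for smooth PL functions, with which we compare in Remark~\ref{rem:minimax}.

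\begin{table}[ht]
\centering\small
\caption{Error after the transient, up to absolute constants, for $\ell\le\frac12$ and $\mu\le1$.}
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Method}&\textbf{Hypothesis}&\textbf{Error}\\
\midrule
\cite[App.~E]{lui}&Hier-Prox&PL at iterates, margin, bound $R$&$\eta^2\sigma^2/\mu$ + sign-flip term\\
\cite[App.~F]{lui}&Convex relaxation&Global PL&$\eta^2\sigma^2/\mu$\\
Thm.~\ref{thm:iterates}&Hier-Prox&PL at iterates, $p>0$&$\eta^2\sigma^2/(p\mu)$\\
Thm.~\ref{thm:main}(i)&Hier-Prox&Post-step PL (necessary)&$\eta^2\sigma^2/\mu$ (tight)\\
Thm.~\ref{thm:main}(ii)&EMA, weight $a$&Post-step PL&$a\eta^2\sigma^2/\mu$ (tight)\\
Thm.~\ref{thm:main}(iii)&EMA, decreasing&Post-step PL&$\eta^2\sigma^2/(\mu^2t)$ (tight)\\
\bottomrule
\end{tabular}
\end{table}

\section{Design Principles for a Jump-Free Analysis}
\label{sec:design}

The sign-flip term arises from comparing the noisy proximal output with the noiseless one, which may lie on another branch. We avoid this comparison by following the pre-prox point $z$. Write $F$ for the objective and $y=\Psi(z)$ for the output of Hier-Prox. We use the decomposition
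\[
D(z)-F^\star=\underbrace{F(y)-F^\star}_{\text{Objective Gap}}+\underbrace{P(y,z)}_{\text{Tracking Error}},
\]
where $P(y,z)$ is comparable to $\norm{y-\eta\nabla f(y)-z}^2$. Both summands can jump at a sign change, but their sum is continuous.
\begin{itemize}
\item \textbf{Tracking Error}: A step with averaging weight $a$ lowers $D$ by $aP$ and adds noise of order $a^2\eta^2\sigma^2$.
\item \textbf{Objective Gap}: Enlarging a gate never violates the hierarchy. We can therefore move $y$ by $O(\sqrt P)$ to a feasible point whose noiseless step uses the same branch as $z$. The PL inequality at that point bounds the objective gap by a multiple of $P$.
\end{itemize}

\section{Optimization}
\label{sec:opt}

\subsection{Preliminaries: Gated Regularizers}

Write $y=(\theta,W)$, with gates $\theta_1,\dots,\theta_d\in\R^k$ and all remaining parameters in $W\in\R^q$. Put $|\theta|=(\norm{\theta_1},\dots,\norm{\theta_d})$. Unmarked norms are Euclidean.

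\begin{definition}[Gated regularizer]
\label{def:gated}
A regularizer is \emph{gated} if $\Omega(\theta,W)=\omega(|\theta|,W)$, where $\omega$ is proper, closed and convex, $\dom\omega\subseteq\R_+^d\times\R^q$, and
\begin{equation}
\label{eq:upward}
(r,W)\in\dom\omega,\quad r'\ge r\quad\Longrightarrow\quad(r',W)\in\dom\omega.
\end{equation}
Points of $\dom\Omega$ are called \emph{feasible}.
\end{definition}

For LassoNet, $\omega(r,W)=\lambda\sum_jr_j$ if $\norm{W_{j,\cdot}}_\infty\le Mr_j$ for all $j$, and $\omega=+\infty$ otherwise. The theorem of \cite{lui} concerns $k=1$. Networks with several outputs have $k>1$, and hence a continuum of branches.

For $z=(v,U)$ let $e_j(z)=v_j/\norm{v_j}$. If $v_j=0$, let $e_j(z)$ be a fixed unit vector, equal to $+1$ when $k=1$. Define
\begin{equation}
\label{eq:psi}
\Psi(z)=\big((r_je_j(z))_{j\le d},\,W\big),\qquad\text{where }(r,W)=\prox_\omega(|v|,U).
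\end{equation}
This point minimizes $\Omega+\frac12\norm{\cdot-z}^2$ (Lemma~\ref{lem:branch}), and for LassoNet $\Psi$ is Hier-Prox. In the scaling of \cite{lui}, set
\[
F=\eta f+\Omega,\qquad F^\star=\inf F,\qquad T(y)=\Psi(y-\eta\nabla f(y)),\qquad G(y)=y-T(y).
\]

\subsection{Hier-Prox with an Averaged Pre-Prox Point}

\begin{algorithm}[ht]
\caption{Stochastic Hier-Prox with EMA}
\label{alg}
\begin{algorithmic}[1]
\Require feasible $y_0$, step size $\eta$, deterministic weights $a_t\in(0,1]$ with $a_0=1$; set $z_0=y_0$
\For{$t=0,1,2,\dots$}
\State draw $g_t=\nabla f(y_t)+\xi_t$
\State $z_{t+1}\gets(1-a_t)z_t+a_t(y_t-\eta g_t)$
\State $y_{t+1}\gets\Psi(z_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\Delta_t=\E F(y_t)-F^\star$. The choice $a_t\equiv1$ is the method of \eqref{eq:source}, which we call \emph{plain} Hier-Prox. Other weights cost one extra buffer and leave $\eta$, $\lambda$ and $M$ fixed. Algorithm~\ref{alg} uses the joint proximal operator; it differs from the sequential Adam variant used in the experiments of \cite{lui}.

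\section{Theoretical Analysis of Training Stability}
\label{sec:theory}

The proximal-PL inequality of \cite{lui} reads
\begin{equation}
\label{eq:PL}\tag{PL}
\tfrac12\norm{G(y)}^2\ge\mu\,\big(F(y)-F^\star\big).
\end{equation}
We measure the gap after the step instead. The \emph{post-step PL inequality} is
\begin{equation}
\label{eq:post}\tag{PL$^+$}
\tfrac12\norm{G(y)}^2\ge\mu\,\big(F(T(y))-F^\star\big)\qquad\text{for all feasible }y.
\end{equation}
The informal statements below take $\ell\le\frac12$ and $\mu\le1$.

\medskip\noindent
\textbf{(1) Removing the Sign-Flip Term.} Condition \eqref{eq:post} involves only the noiseless map, but it decides whether the stochastic method is stable (proof in App.~\ref{app:upper}).

\begin{proposition}[Characterization (Informal)]
Under \eqref{eq:post}, plain Hier-Prox satisfies
\[
\Delta_t\le(1-\mu/13)^t\Delta_0+12\,\eta^2\sigma^2/\mu.
\]
Conversely, any bound $\rho^t\Delta_0+C\eta^2\sigma^2$ with $\rho<1$ that holds for all starting points and noise laws implies \eqref{eq:post} for some $\mu>0$.
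\end{proposition}

\noindent
\textbf{(2) Removing the Noise Floor.} The same hypothesis suffices for exact convergence (proof in App.~\ref{app:upper}).

\begin{proposition}[Convergence with EMA (Informal)]
Under \eqref{eq:post}, a constant weight $a$ gives the floor $O(a\eta^2\sigma^2/\mu)$. For a horizon $n$, suitable nonincreasing weights give
\[
\Delta_n\le e^{-\mu n/26}\Delta_0+O\big(\eta^2\sigma^2/(\mu^2n)\big).
\]
\end{proposition}

\noindent
\textbf{(3) Sign Locking.} Noise in $W_{j,\cdot}$ forces $|\theta_j|$ up through the constraint. The gate is then too far from zero to cross it in one step. Both this distance and the step are proportional to the learning rate, so a smaller rate does not help (proof in App.~\ref{app:lower}).

\begin{proposition}[Sharpness (Informal)]
All three noise terms above are attained up to absolute constants when $\mu\le\min\{\ell/3,1/60\}$. For plain Hier-Prox, a gap of order $\eta^2\sigma^2/\mu$ can persist forever under every nonincreasing step size schedule, on runs with no sign flip at all.
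\end{proposition}

\subsection{Ablation Study over the Hypotheses}

We test the hypotheses on explicit examples in App.~\ref{app:hyp}. Both global \eqref{eq:PL} and the global KL inequality with exponent $\frac12$ imply \eqref{eq:post}, and neither converse holds. The first can fail merely because a feature is discarded (Example~\ref{ex:sparse}). The second fails at every spurious local minimum (Example~\ref{ex:spurious}). Without the monotonicity \eqref{eq:upward}, the characterization's bound is false (Example~\ref{ex:discrete}). It is also false if \eqref{eq:PL} is assumed only at the iterates (Example~\ref{ex:iterates}); Theorem~\ref{thm:iterates} gives a substitute in that case.

\section{Conclusion}

The hard hierarchy constraint admits a convergence guarantee with no sign-flip term exactly when the post-step PL inequality holds. The remaining noise floor can be caused by gates that fail to flip. It survives step size decay and is removed by averaging the pre-prox point. Our results do not cover the sequential operator or Adam preconditioning, and we do not verify \eqref{eq:post} for any particular network.

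\begin{thebibliography}{99}\small
\bibitem{lassonet} I.~Lemhadri, F.~Ruan, L.~Abraham and R.~Tibshirani. LassoNet: A neural network with feature sparsity. \emph{JMLR}, 22, 2021.
\bibitem{lui} K.~Y.~C.~Lui, C.~Chi, K.~Basu and Y.~Cao. LassoFlexNet: a flexible neural architecture for tabular data. arXiv:2603.20631, 2026.
\bibitem{xu} Y.~Xu, R.~Jin and T.~Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. arXiv:1902.07672, 2019.
\bibitem{atenas} F.~Atenas, A.~Jofr\'e, P.~P\'erez-Aros and D.~Torregrosa-Bel\'en. A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka--\L{}ojasiewicz condition. arXiv:2608.05460, 2026.
\bibitem{gao} Y.~Gao, A.~Rodomanov and S.~U.~Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.
\bibitem{luo} Z.-Q.~Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann.\ Oper.\ Res.}, 46, 1993.
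\bibitem{karimi} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.
\bibitem{mairal} J.~Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650, 2013.
\bibitem{qiu} J.~Qiu, L.~Jiang and A.~Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
\bibitem{toland} J.~F.~Toland. Duality in nonconvex optimization. \emph{J.\ Math.\ Anal.\ Appl.}, 66, 1978.
\bibitem{themelis} A.~Themelis, L.~Stella and P.~Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. \emph{SIAM J.\ Optim.}, 28, 2018.
\bibitem{li} J.~Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
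\bibitem{masiha} S.~Masiha, N.~Kiyavash and P.~Thiran. Sharp first-order lower bounds under $\alpha$-Polyak--\L{}ojasiewicz conditions. arXiv:2606.28278, 2026.
\bibitem{stich} S.~U.~Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\end{thebibliography}

\appendix

\section{Appendix: Hier-Prox Convergence without a Sign-Flip Term}
\label{app:upper}

Throughout this appendix $\Omega$ is gated and Assumption~\ref{ass:smooth} holds.

\subsection{Setup and the Lyapunov function}

\begin{assumption}[Smoothness]
\label{ass:smooth}
The gradient $\nabla f$ is $L$-Lipschitz on the whole space, $\ell=\eta L<1$, and $F^\star>-\infty$.
\end{assumption}

\begin{assumption}[Noise]
\label{ass:noise}
With $\mathcal F_t$ the history before $g_t$ is drawn, $\E[\xi_t\mid\mathcal F_t]=0$ and $\E[\norm{\xi_t}^2\mid\mathcal F_t]\le\sigma^2$.
\end{assumption}

Let $B(y)=\frac12\norm y^2-\eta f(y)$, so that $\nabla B(y)=y-\eta\nabla f(y)$ and $T=\Psi\circ\nabla B$. The function $B$ is $(1-\ell)$-strongly convex and $(1+\ell)$-smooth. Its convex conjugate $B^*$ is therefore $\frac1{1+\ell}$-strongly convex and $\frac1{1-\ell}$-smooth, and $\nabla B^*=(\nabla B)^{-1}$. Define
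\[
P(y,z)=B(y)+B^*(z)-\ip yz,\qquad D(z)=\inf_y\{F(y)+P(y,z)\}.
\]
We have $P\ge0$, with equality exactly when $z=\nabla B(y)$. The curvature bounds in each argument give
\begin{align}
\tfrac{1-\ell}2\norm{y-x}^2&\le P(y,\nabla B(x))\le\tfrac{1+\ell}2\norm{y-x}^2,\label{eq:P1}\\
\tfrac1{2(1+\ell)}\norm{\nabla B(y)-z}^2&\le P(y,z)\le\tfrac1{2(1-\ell)}\norm{\nabla B(y)-z}^2.\label{eq:P2}
\end{align}
Expanding the definition gives the three-point identity
\begin{equation}
\label{eq:three}
P(y,z)=P(x,z)+P(y,\nabla B(x))+\ip{\nabla B(x)-z}{y-x}.
\end{equation}

\subsection{Geometry of Hier-Prox: moving to the correct branch}

\begin{lemma}[Basic properties of $\Psi$]
\label{lem:branch}
The point $\Psi(z)$ minimizes $\Omega+\frac12\norm{\cdot-z}^2$, and
\[
D(z)=F(\Psi(z))+P(\Psi(z),z).
\]
The function $D$ is continuous. If $e_j(z)=e_j(z')$ for all $j$, then $\norm{\Psi(z)-\Psi(z')}\le\norm{z-z'}$.
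\end{lemma}

\begin{proof}
We have $\norm{\theta_j-v_j}\ge\big|\norm{\theta_j}-\norm{v_j}\big|$, with equality if $\theta_j=\norm{\theta_j}e_j(z)$. This reduces the minimization to the one defining $\prox_\omega(|v|,U)$. Next,
\[
F(y)+P(y,z)=\Omega(y)+\tfrac12\norm{y-z}^2+B^*(z)-\tfrac12\norm z^2,
\]
so $\Psi(z)$ attains the infimum defining $D(z)$. The function $D-B^*$ is a finite-valued infimum of affine functions, hence concave and continuous. The last claim follows from \eqref{eq:psi}, since $\prox_\omega$ and $(v,U)\mapsto(|v|,U)$ are nonexpansive.
\end{proof}

Under \eqref{eq:post} we use the constants
\begin{equation}
\label{eq:constants}
\Lambda=\frac2{(1-\ell)\mu}+8,\qquad\gamma=\frac1{1+\Lambda},\qquad N=\frac{\eta^2\sigma^2}{2(1-\ell)}.
\end{equation}

\begin{lemma}[Transfer to arbitrary pre-prox points]
\label{lem:transfer}
Assume \eqref{eq:post}. For every $z$, the point $y=\Psi(z)$ satisfies
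\[
F(y)-F^\star\le\Lambda\,P(y,z).
\]
If \eqref{eq:PL} holds at every feasible point, the summand $8$ can be dropped from $\Lambda$.
\end{lemma}

\begin{proof}
Write $z=(v,U)$, $e_j=e_j(z)$, $y=((r_je_j)_j,W)$ and $P=P(y,z)$.

\textbf{Step 1 (A feasible comparison point).} Consider the polyhedron
\[
H=\{(\theta',W):\ip{\theta'_j}{e_j}\ge r_j\text{ for all }j\},
\]
in which $W$ is held fixed. It contains $y$. Its points satisfy $\norm{\theta'_j}\ge r_j$, so they are feasible by \eqref{eq:upward}. Let $\hat y$ minimize the strongly convex function $P(\cdot,z)$ over $H$, and put $\hat z=(\hat v,\hat U)=\nabla B(\hat y)$.

\textbf{Step 2 (It uses the same branch).} The gradient of $P(\cdot,z)$ at $\hat y$ is $\hat z-z$. The optimality conditions on $H$ give multipliers $\tau_j\ge0$ with $\hat v_j-v_j=\tau_je_j$. Thus $\hat v_j=(\norm{v_j}+\tau_j)e_j$. If this coefficient is positive, then $e_j(\hat z)=e_j$. If it is zero, then $\hat v_j=v_j=0$, and again $e_j(\hat z)=e_j$. By Lemma~\ref{lem:branch}, the point $y':=T(\hat y)=\Psi(\hat z)$ satisfies
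\begin{equation}
\label{eq:same}
\norm{y'-y}\le\norm{\hat z-z}.
\end{equation}

\textbf{Step 3 (Its gradient mapping is small).} Since $y\in H$, optimality also gives $\ip{\hat z-z}{y-\hat y}\ge0$. Identity \eqref{eq:three} with $x=\hat y$ yields
\begin{equation}
\label{eq:pyth}
P(y,\hat z)+P(\hat y,z)\le P.
\end{equation}
By \eqref{eq:same}, \eqref{eq:P1}, \eqref{eq:P2} and $1+\ell\le\frac1{1-\ell}$,
\begin{equation}
\label{eq:Gsmall}
\tfrac12\norm{G(\hat y)}^2\le\norm{\hat y-y}^2+\norm{\hat z-z}^2\le\frac{2P(y,\hat z)}{1-\ell}+2(1+\ell)P(\hat y,z)\le\frac{2P}{1-\ell}.
\end{equation}

\textbf{Step 4 (Comparing function values).} The point $y$ minimizes $F+P(\cdot,z)$, so $F(y)-F(y')\le P(y',z)-P$. By \eqref{eq:three} and \eqref{eq:P1},
\[
F(y)-F(y')\le\norm{y'-y}^2+\norm{\nabla B(y)-z}\,\norm{y'-y}.
\]
Both norms are at most $2\sqrt P$, by \eqref{eq:P2}, \eqref{eq:same} and \eqref{eq:pyth}. Hence $F(y)\le F(T(\hat y))+8P$. Now apply \eqref{eq:post} at $\hat y$ and use \eqref{eq:Gsmall}.

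For the last claim, compare $y$ with $\hat y$ instead: $F(y)-F(\hat y)\le P(\hat y,z)-P\le0$. Then apply \eqref{eq:PL} at $\hat y$ and use \eqref{eq:Gsmall}.
\end{proof}

Since $D(z)=F(y)+P(y,z)$ for $y=\Psi(z)$, the lemma can be rewritten as
\begin{equation}
\label{eq:split}
P(y,z)\ge\gamma\big(D(z)-F^\star\big),\qquad F(y)-F^\star\le(1-\gamma)\big(D(z)-F^\star\big).
\end{equation}

\subsection{Stochastic recursion: noise only}

\begin{lemma}[Descent of the Lyapunov function]
\label{lem:descent}
Under Assumption~\ref{ass:noise}, Algorithm~\ref{alg} satisfies, for $t\ge0$,
\[
\E[D(z_{t+1})\mid\mathcal F_t]\le F(y_t)+(1-a_t)P(y_t,z_t)+a_t^2N.
\]
\end{lemma}

\begin{proof}
By definition, $D(z_{t+1})\le F(y_t)+P(y_t,z_{t+1})$. Write $z_{t+1}=\tilde z-a_t\eta\xi_t$, where $\tilde z=(1-a_t)z_t+a_t\nabla B(y_t)$ is $\mathcal F_t$-measurable. The function $P(y_t,\cdot)$ is $\frac1{1-\ell}$-smooth and $\xi_t$ is centered, so
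\[
\E[P(y_t,z_{t+1})\mid\mathcal F_t]\le P(y_t,\tilde z)+a_t^2N.
\]
The same function is convex and vanishes at $\nabla B(y_t)$. Hence $P(y_t,\tilde z)\le(1-a_t)P(y_t,z_t)$.
\end{proof}

\begin{corollary}[Master recursion]
\label{cor:master}
Under Assumption~\ref{ass:noise} and \eqref{eq:post}, the numbers $V_t=\E D(z_t)-F^\star$ satisfy $V_1\le\Delta_0+N$ and, for $t\ge1$,
\[
V_{t+1}\le(1-a_t\gamma)V_t+a_t^2N,\qquad\Delta_t\le(1-\gamma)V_t.
\]
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:descent} with $a_0=1$. For $t\ge1$ we have $y_t=\Psi(z_t)$, so the right side of that lemma equals $D(z_t)-a_tP(y_t,z_t)+a_t^2N$. Apply \eqref{eq:split} and take expectations.
\end{proof}

\subsection{Summary theorem and interpretations}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $\Omega$ be gated, and let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} and \eqref{eq:post} hold. With the constants \eqref{eq:constants}, Algorithm~\ref{alg} satisfies the following.
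\begin{enumerate}
\item[(i)] If $a_t\equiv1$, then $\Delta_t\le(1-\gamma)^t\Delta_0+\Lambda N$.
\item[(ii)] If $a_t=a$ for $t\ge1$, then $\Delta_t\le(1-a\gamma)^t(\Delta_0+N)+a\Lambda N$.
\item[(iii)] Fix an integer $t_0\ge1$ and let $a_t=2/\big(2+\gamma(t-t_0)_+\big)$. Then
\[
\Delta_t\le a_t^2(1-\gamma)^{t_0}\Delta_0+2a_t\Lambda N\qquad(t\ge t_0).
\]
In particular, $t_0=\lceil n/2\rceil$ gives $\Delta_n\le e^{-\gamma n/2}\Delta_0+8N/(\gamma^2n)$.
\end{enumerate}
If \eqref{eq:PL} holds at every feasible point, the same is true with $\Lambda=\frac2{(1-\ell)\mu}$ and $\gamma=\frac1{1+\Lambda}$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) are trivial at $t=0$. For $t\ge1$, unrolling Corollary~\ref{cor:master} gives, respectively,
\[
V_t\le(1-\gamma)^{t-1}\Delta_0+N/\gamma,\qquad V_t\le(1-a\gamma)^{t-1}(\Delta_0+N)+aN/\gamma.
\]
Multiply by $1-\gamma$, and use $(1-\gamma)/\gamma=\Lambda$ and $1-\gamma\le1-a\gamma$.

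Part (iii) uses a standard two-phase schedule, as in \cite{stich}. We claim that
\[
V_t\le a_t^2(1-\gamma)^{t_0-1}\Delta_0+2a_tN/\gamma\qquad(t\ge t_0).
\]
At $t=t_0$ this follows from the first bound above. Put $m=t-t_0+2/\gamma\ge2$, so that $a_t\gamma=2/m$ and $a_{t+1}/a_t=m/(m+1)$. The inequalities $(m-2)(m+1)^2\le m^3$ and $(m-1)(m+1)\le m^2$ give
\[
(1-a_t\gamma)a_t^2\le a_{t+1}^2,\qquad(1-a_t\gamma)\frac{2a_t}\gamma+a_t^2=\frac{2a_t}\gamma\Big(1-\frac1m\Big)\le\frac{2a_{t+1}}\gamma.
\]
The claim follows by induction, and we again multiply by $1-\gamma$. For $t_0=\lceil n/2\rceil$, use $a_n\le\min\{1,4/(\gamma n)\}$ and $\Lambda\le1/\gamma$.
\end{proof}

\begin{theorem}[The hypothesis is necessary]
\label{thm:converse}
Suppose there are $\rho\in(0,1)$ and $C>0$ such that plain Hier-Prox satisfies $\Delta_t\le\rho^t\Delta_0+C\eta^2\sigma^2$ for all $t$, all feasible $y_0$, all $\sigma\ge0$, and all i.i.d.\ noise obeying Assumption~\ref{ass:noise}. Then \eqref{eq:post} holds with $\mu=1/(128nC)$, for any integer $n$ with $\rho^n\le\frac12$.
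\end{theorem}

\begin{proof}
Fix a feasible $x$ and start from $y_0=T(x)$. Put $\zeta=\nabla B(y_0)-\nabla B(x)$, so that $\norm\zeta\le2\norm{G(x)}$. Let $\eta\xi_t$ equal $\zeta$ with probability $1-\frac1{4n}$, and $-(4n-1)\zeta$ otherwise. This noise is centered, and
\[
\eta^2\sigma^2=(4n-1)\norm\zeta^2\le16n\norm{G(x)}^2.
\]
If $y_t=y_0$ and $\eta\xi_t=\zeta$, then $z_{t+1}=\nabla B(x)$ and $y_{t+1}=y_0$. So $y_n=y_0$ with probability at least $\frac34$, and
\[
\tfrac34\Delta_0\le\Delta_n\le\tfrac12\Delta_0+16nC\norm{G(x)}^2.
\]
Therefore $F(T(x))-F^\star=\Delta_0\le64nC\norm{G(x)}^2$.
\end{proof}

\begin{remark}[Comparison of constants]
Under global \eqref{eq:PL}, the floor in (i) is $\eta^2\sigma^2/((1-\ell)^2\mu)$. This is less than a quarter of the noise term $C_{\rm noise}\eta^2\sigma^2/(1-\rho)$, which appears both in \eqref{eq:source} and in the bound of \cite{lui} for the relaxation. The rate is also better. Inequality \eqref{eq:detdescent} below forces $(1-\ell)\mu\le1$ unless $F$ is constant on its domain, and then $\gamma\ge(1-\ell)\mu/3>1-\rho$.
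\end{remark}

\begin{remark}[Biased gradients]
For plain Hier-Prox, $D(z_{t+1})\le F(y_t)+P(y_t,z_{t+1})$ together with \eqref{eq:P2} and \eqref{eq:split} gives
\[
F(y_{t+1})-F^\star\le(1-\gamma)\Big(F(y_t)-F^\star+\frac{\eta^2\norm{\xi_t}^2}{2(1-\ell)}\Big)
\]
on every sample path. So (i) needs only $\E\norm{\xi_t}^2\le\sigma^2$.
\end{remark}

\begin{remark}[Comparison with all algorithms]
\label{rem:minimax}
Take $\eta=1/(2L)$ and write $\mu=\eta\bar\mu\le1$. By (iii), the unscaled objective $F/\eta$ is minimized to accuracy $\varepsilon$ with
\[
O\Big(\frac L{\bar\mu}\log\Big(2+\frac{\Delta_0}{\eta\varepsilon}\Big)+\frac{L\sigma^2}{\bar\mu^2\varepsilon}\Big)
\]
samples. Our class contains all $L$-smooth $\bar\mu$-PL functions, by taking $\Omega=0$. On that subclass, \cite[Theorem~4.3]{masiha} gives a worst-case lower bound of order $L\sigma^2/(\bar\mu^2\varepsilon)$ for randomized methods using unbiased gradients of variance $\sigma^2$. This matches our variance term. None of our proofs uses that result.
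\end{remark}

\begin{corollary}[Convergence of the iterates and of the selected features]
\label{cor:support}
In Theorem~\ref{thm:main}(iii) with $t_0$ fixed, $y_t$ converges almost surely to a random global minimizer $y_\infty$ of $F$, and $\E\norm{y_t-y_\infty}^2=O(1/t)$. For LassoNet, consider the event that every $j$ with $\theta_{\infty,j}=0$ satisfies
\[
\eta\norm{\nabla_{\theta_j}f(y_\infty)}+\eta M\norm{\nabla_{W_{j,\cdot}}f(y_\infty)}_1<\lambda.
\]
Almost surely on this event, $\{j:\theta_{t,j}\ne0\}=\{j:\theta_{\infty,j}\ne0\}$ for all large $t$.
\end{corollary}

\begin{proof}
Write $z_{t+1}-z_t=a_t\zeta_t-a_t\eta\xi_t$, with $\zeta_t=\nabla B(y_t)-z_t$. By \eqref{eq:P2}, $\E\norm{\zeta_t}^2\le4\E P(y_t,z_t)\le4V_t=O(1/t)$. Since $a_t=O(1/t)$, the series $\sum a_t\zeta_t$ converges absolutely almost surely, and $\sum a_t\xi_t$ is an $L^2$-bounded martingale. Both tails have $L^2$ norm $O(t^{-1/2})$. Thus $z_t\to z_\infty$ almost surely, and $\E\norm{z_t-z_\infty}^2=O(1/t)$.

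Continuity of $D$ and Fatou's lemma give $D(z_\infty)=F^\star$ almost surely. Hence $F(y_t)\to F^\star$ and $P(y_t,z_t)\to0$. By \eqref{eq:P1}, $\norm{y_t-\nabla B^*(z_t)}^2\le\frac2{1-\ell}P(y_t,z_t)$. So $y_t\to y_\infty:=\nabla B^*(z_\infty)$ almost surely and at the stated mean-square rate. The limit is a minimizer because $F$ is lower semicontinuous.

For LassoNet, block $j$ of $\prox_\omega(|v|,U)$ is the projection of $(\norm{v_j}-\lambda,U_{j,\cdot})$ onto the cone $\{(r,w):\norm w_\infty\le Mr\}$. It vanishes exactly when $\norm{v_j}+M\norm{U_{j,\cdot}}_1\le\lambda$. If $\theta_{\infty,j}=0$, then block $j$ of $y_\infty$ is zero, and this inequality is strict at $z_\infty=y_\infty-\eta\nabla f(y_\infty)$. It therefore holds at $z_t$ for large $t$. If $\theta_{\infty,j}\ne0$, then $\theta_{t,j}\ne0$ for large $t$ by convergence.
\end{proof}

\section{Appendix: Sign Locking and Matching Lower Bounds}
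\label{app:lower}

\subsection{Setup: a quadratic instance}

Take LassoNet with one scalar gate, two first-layer weights and $M=1$. Write $y=(b,w)$ and $z=(v,u)$, both in $\R\times\R^2$. For $0<c\le\frac1{20}$ and $\delta>0$, let
\begin{equation}
\label{eq:instance}
\eta f(y)=\tfrac c2\norm y^2-\delta b,\qquad\lambda=\delta/2,\qquad y_0=(-3\delta,0,0).
\end{equation}
Then $\nabla B(y)=((1-c)b+\delta,(1-c)w)$. The minimizer is $y^\star=(\delta/(2c),0,0)$, and for feasible $y$,
\begin{equation}
\label{eq:gap}
F(y)-F^\star=\begin{cases}\frac c2\norm{y-y^\star}^2,&b\ge0,\\[2pt]\frac c2\norm y^2+\frac32\delta|b|+\frac{\delta^2}{8c},&b\le0.\end{cases}
\end{equation}
In particular, $\Delta_0\le\delta^2/c$, and $y^\star$ is the only local minimizer.

We recall the formula for Hier-Prox with a penalty $\lambda'\ge0$ \cite{lassonet}. The output $w$ is $u$ clipped to $[-|b|,|b|]^2$. The magnitude $|b|$ minimizes $\lambda'r+\frac12(r-|v|)^2+\frac12\sum_i(|u_i|-r)_+^2$ over $r\ge0$. Differentiating gives
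\begin{equation}
\label{eq:formula}
|b|=\max\Big\{0,\ |v|-\lambda',\ \frac{|v|-\lambda'+\norm u_\infty}2,\ \frac{|v|-\lambda'+\norm u_1}3\Big\}.
\end{equation}

\begin{lemma}[The instance satisfies global PL]
\label{lem:instance}
Instance \eqref{eq:instance} satisfies \eqref{eq:PL} with $\mu=c/3$ at every feasible point.
\end{lemma}

\begin{proof}
If $b\ge0$, then $T(y)=((1-c)b+\delta/2,(1-c)w)$. So $G(y)=c(y-y^\star)$, and \eqref{eq:PL} holds with constant $c$.

Let $b<0$ and $v=(1-c)b+\delta$. If $v\ge0$, the gate of $T(y)$ is at least $v-\delta/2$. If $v<0$, then $|v|=(1-c)|b|-\delta>0$ and $\norm u_\infty\le(1-c)|b|$. By \eqref{eq:formula}, the gate of $T(y)$ then has magnitude at most $(1-c)|b|-\delta/2$. In both cases $\norm{G(y)}\ge c|b|+\delta/2$. Since $\norm y^2\le3b^2$, formula \eqref{eq:gap} gives
\[
\frac c3\big(F(y)-F^\star\big)\le\frac{c^2b^2}2+\frac{c\delta|b|}2+\frac{\delta^2}{24}\le\frac12\Big(c|b|+\frac\delta2\Big)^2.\qedhere
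\]
\end{proof}

\subsection{The lower bounds}

\begin{theorem}[Sign locking]
\label{thm:lower}
Fix $\eta,\sigma>0$, $\ell\in(0,1)$ and $0<\mu\le\min\{\ell/3,1/60\}$. In each part below, the instance has the form \eqref{eq:instance}. It satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, global \eqref{eq:PL} with constant $\mu$, and $\Delta_0\le\eta^2\sigma^2/\mu$.
\begin{enumerate}
\item[(a)] There is one instance, with i.i.d.\ symmetric noise, such that the following holds for all $1\ge h_0\ge h_1\ge\dots>0$. Plain Hier-Prox with step size $h_t\eta$ and penalty $h_t\lambda$ satisfies, on every sample path,
\[
F(y_t)-F^\star\ge\frac{\eta^2\sigma^2}{864\,\mu}\qquad\text{for all }t.
\]
\item[(b)] For all weights $1=a_0\ge a_1\ge\dots>0$ and every $n\ge1$, there is an instance, with history-dependent noise, on which Algorithm~\ref{alg} satisfies, on every sample path,
\[
F(y_n)-F^\star\ge\frac{\eta^2\sigma^2}{9600\,\mu}\,\max\Big\{a_{n-1},\ \min\Big\{1,\frac1{72\mu n}\Big\}\Big\}.
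\]
\end{enumerate}
\end{theorem}

In (a) the penalty is scaled with the step so that the objective stays the same.

\begin{proof}
Put $c=3\mu$ and $s=\eta\sigma$. We will choose $\delta\le s$, so the claims about \eqref{eq:PL} and $\Delta_0$ follow from Lemma~\ref{lem:instance} and \eqref{eq:gap}.

\textbf{Part (a).} Let $\delta=s/6$ and $\eta\xi_t=(0,\pm s,0)$, with independent fair signs. We show by induction that $b_t\le-2h_t\delta$. This holds at $t=0$. Assume it at time $t$ and write $h=h_t$. The pre-prox gate $v=(1-hc)b_t+h\delta$ is negative. Since $\norm{w_t}_\infty\le|b_t|$,
\[
|v|=(1-hc)|b_t|-h\delta,\qquad\norm u_\infty\ge hs-(1-hc)|b_t|.
\]
By \eqref{eq:formula} with $\lambda'=h\delta/2$,
\[
b_{t+1}\le-\tfrac h2\big(s-\tfrac32\delta\big)=-\tfrac94h\delta\le-2h_{t+1}\delta.
\]
The gate is thus always negative, and \eqref{eq:gap} gives a gap of at least $\delta^2/(8c)=s^2/(864\mu)$.

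\textbf{Part (b), Step 1 (The noise).} Let $\bar a$ be the maximum in the statement, and put $\delta=\sqrt{\bar a}\,s/10$. Let $\tau\in\{1,\dots,n\}$ be the number of indices $0\le t<n$ with $a_t\ge\bar a$. For $t<\tau$, take $\eta\xi_t=\pm s\,(0,\chi_t)$ with a fair sign, where $\chi_t\in\R^2$ is a unit vector orthogonal to
\[
\bar u_t=(1-a_t)u_t+a_t(1-c)w_t.
\]
For $t\ge\tau$, take $\xi_t=0$. The pre-prox gate always evolves by
\begin{equation}
\label{eq:v}
v_{t+1}=(1-a_t)v_t+a_t\big((1-c)b_t+\delta\big).
\end{equation}

\textbf{Step 2 (The weights stay large).} We have $v_1<0$ and $\norm{u_1}=s$. For $t\ge1$, $w_t$ is a clipping of $u_t$, so $\norm{\bar u_t}\ge(1-a_t)\norm{u_t}$. If $1\le t<\tau$ and $\norm{u_t}^2\ge\bar as^2/2$, then
\[
\norm{u_{t+1}}^2=\norm{\bar u_t}^2+a_t^2s^2\ge(1-2a_t)\frac{\bar as^2}2+a_t\bar as^2=\frac{\bar as^2}2.
\]
Hence $\norm{u_t}_\infty\ge\sqrt{\bar a}\,s/2=5\delta$ for $1\le t\le\tau$.

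\textbf{Step 3 (Large weights lock the sign).} If $t\ge1$, $v_t<0$ and $\norm{u_t}_\infty\ge5\delta$, then \eqref{eq:formula} gives $b_t\le-\frac94\delta$. By \eqref{eq:v}, $v_{t+1}<0$.

\textbf{Step 4 (An unlocked gate moves too slowly).} We claim that $b_n\le\delta/(4c)$. This is clear if $v_n<0$. Otherwise let $t'\in\{1,\dots,n-1\}$ be the first index with $v_{t'+1}\ge0$. Step~3 gives $\norm{u_{t'}}_\infty<5\delta$, so $t'>\tau$ by Step~2. In particular $a_{n-1}<\bar a$, which forces $\bar a\le1/(24cn)$.

For $t\ge t'$ there is no noise and $\norm{w_t}_\infty\le\norm{u_t}_\infty$, so $\norm{u_t}_\infty<5\delta$ persists. By \eqref{eq:formula}, $b_t\le\max\{(v_t)_+,5\delta\}$. Then \eqref{eq:v} gives $(v_{t+1})_+\le(v_t)_++6\bar a\delta$. Since $v_{t'}<0$, we obtain $(v_n)_+\le6\bar an\delta\le\delta/(4c)$. Also $5\delta\le\delta/(4c)$, which proves the claim.

By \eqref{eq:gap}, $F(y_n)-F^\star\ge\delta^2/(32c)=\bar as^2/(9600\mu)$.
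\end{proof}

\section{Appendix: The Role of the Hypotheses}
\label{app:hyp}

\subsection{Post-step PL is strictly weaker than PL and KL}

Let Assumption~\ref{ass:smooth} hold. The point $T(y)$ minimizes $F+P(\cdot,\nabla B(y))$. Comparing it with $y$ and using \eqref{eq:P1} gives
\begin{equation}
\label{eq:detdescent}
F(T(y))\le F(y)-\tfrac{1-\ell}2\norm{G(y)}^2.
\end{equation}
So global \eqref{eq:PL} implies \eqref{eq:post} with the same constant. The same minimality shows that $\nabla B(y)-\nabla B(T(y))$ lies in the Fr\'echet subdifferential $\hat\partial F(T(y))$. This vector has norm at most $2\norm{G(y)}$. So the global KL inequality $\frac12\operatorname{dist}(0,\hat\partial F)^2\ge\mu'(F-F^\star)$ implies \eqref{eq:post} with $\mu=\mu'/4$.

Except in Example~\ref{ex:discrete}, the examples below use LassoNet with $y=(b,w)\in\R^2$ and the constraint $|w|\le|b|$.

\begin{example}[A discarded feature]
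\label{ex:sparse}
Let $\eta f=\frac\ell2\norm y^2$ with $0<\ell<1$, and let $\lambda>0$. Then $F^\star=0$. At $y=(b,0)$ with $0<b\le\lambda$, we have $\norm{G(y)}=b$ and $F(y)\ge\lambda b$. So \eqref{eq:PL} fails for every $\mu>0$ as $b\downarrow0$.

For any feasible $y$, put $y'=T(y)$. Since $\Omega$ is positively homogeneous, optimality along the ray through $y'$ gives $\Omega(y')=\ip{(1-\ell)y-y'}{y'}$. Therefore
\[
F(y')=(1-\ell)\ip{G(y)}{y'}-\tfrac\ell2\norm{y'}^2\le\norm{G(y)}^2/(2\ell),
\]
and \eqref{eq:post} holds with $\mu=\ell$.
\end{example}

\begin{example}[A spurious strict local minimum]
\label{ex:spurious}
Let $\lambda=0$ and $\eta f=\frac14\norm{y-(1,2)}^2$. On the cones $\mathcal C^\pm=\{|w|\le\pm b\}$, the minimizers are $y^+=(\frac32,\frac32)$ and $y^-=(-\frac12,\frac12)$. We have $F(y^+)=F^\star$ and $F(y^-)=F^\star+1$. The global KL inequality fails at the strict local minimizer $y^-$. Moreover, $y^-$ is a fixed point of the noiseless method with any step size below $\frac23\eta$.

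On the branch with sign $\pm$, the map $T$ projects $\frac12(y+(1,2))$ onto $\mathcal C^\pm$. This branch map is a $\frac12$-contraction with fixed point $y^\pm$. The vector $\frac12G(y)$ is a subgradient at $T(y)$ of the restriction of $F$ to $\mathcal C^\pm$, which is $\frac12$-strongly convex. Hence
\[
\norm{G(y)}\ge\tfrac12\norm{y-y^\pm},\qquad F(T(y))-F(y^\pm)\le\tfrac14\norm{G(y)}^2.
\]
The negative branch is used only if $b<-1$, and then $\norm{G(y)}\ge\frac14$. On both branches, $F(T(y))-F^\star\le\frac{65}4\norm{G(y)}^2$. So \eqref{eq:post} holds with $\mu=2/65$.
\end{example}

\begin{example}[Monotonicity of the constraint is needed]
\label{ex:discrete}
Let $\Omega$ be the indicator of $\{-1,1\}\subset\R$. It meets all requirements of Definition~\ref{def:gated} except \eqref{eq:upward}. Let $\eta f=\frac14(y+1+2\epsilon)^2$ with $0<\epsilon<1$. Then $T(\pm1)=-1$ is the minimizer, so \eqref{eq:post} holds for every $\mu$.

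At $y=1$ the noiseless pre-prox point is $-\epsilon$. Let the noisy one be $-1$ with probability $\epsilon$, and $0$ otherwise. This is unbiased, with $\eta^2\sigma^2\le\epsilon$. From $y_0=1$, the plain method has $\Delta_t\ge(1-\epsilon)^t\Delta_0$, where $\Delta_0=1+2\epsilon$. As $\epsilon\to0$, this violates the bound in Theorem~\ref{thm:main}(i).
\end{example}

\subsection{When PL is known only at the iterates}

We now return to the setting of \eqref{eq:source}, without its boundedness and margin assumptions.

\begin{theorem}[Sign flips only slow the rate]
\label{thm:iterates}
Run plain Hier-Prox for LassoNet with scalar gates and $\ell<1$. Assume that the $L$-smoothness upper bound for $f$ holds between consecutive iterates, that $\E[\xi_t\mid y_t]=0$ and $\E[\norm{\xi_t}^2\mid y_t]\le\sigma^2$, and that \eqref{eq:PL} holds at the iterates. Suppose that for all $t$ and $j$, given $y_t$, the $j$th gates of $z_{t+1}$ and $\nabla B(y_t)$ have the same sign with probability at least $p$. Then
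\[
\Delta_{t+1}\le\Big(1-\frac{(1-\ell)\,p\,\mu}4\Big)\Delta_t+C_{\rm noise}\,\eta^2\sigma^2.
\]
One can take $p=\frac12$ if each gate coordinate of the noise has conditional median zero. Under the margin and variance assumptions of \eqref{eq:source}, one can take $p=\min_j\underline m_j^2/(\underline m_j^2+\eta^2\nu_j^2)$.
\end{theorem}

\begin{proof}
Put $x=y_{t+1}-y_t$. As in \cite{lui}, proximal optimality, smoothness and Young's inequality give
\[
F(y_{t+1})-F(y_t)\le-\frac{1-\ell}2\norm x^2-\eta\ip{\xi_t}x\le-\frac{1-\ell}4\norm x^2+\frac{\eta^2\norm{\xi_t}^2}{1-\ell}.
\]
Let the subscript $j$ denote the block of feature $j$, and let $A_j$ be the event that its two signs agree. Hier-Prox acts blockwise and is nonexpansive on each branch. So on $A_j$ we have $\norm{x_j+G_j(y_t)}\le\eta\norm{\xi_{t,j}}$. On every outcome, therefore,
\[
\norm{x_j}^2\ge\tfrac12\norm{G_j(y_t)}^2\,\mathbf 1_{A_j}-\eta^2\norm{\xi_{t,j}}^2.
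\]
Sum over $j$, take conditional expectations and apply \eqref{eq:PL}. This gives
\[
\E[\norm x^2\mid y_t]\ge p\mu\big(F(y_t)-F^\star\big)-\eta^2\sigma^2,
\]
and the recursion follows.

A gate keeps its sign whenever the noise does not push it toward the other branch, which proves the median claim. A flip requires the gate noise to move it by at least $\underline m_j$ in one specified direction. By Cantelli's inequality, this has probability at most $\eta^2\nu_j^2/(\underline m_j^2+\eta^2\nu_j^2)$.
\end{proof}

\begin{example}[PL at the iterates is not enough by itself]
\label{ex:iterates}
Let $\lambda=0$, $0<\epsilon\le\frac12$, $\eta f=\frac14\norm{y-(-1-2\epsilon,3)}^2$ and $y_0=(1,1)$. The minimizer is $y^\star=(2+\epsilon)(-1,1)$, and $\Delta_0=\frac32+3\epsilon+\frac{\epsilon^2}2\in[\frac32,4]$.

At $y_0$ the noiseless pre-prox point is $(-\epsilon,2)$. Let the noisy one be $(-1,2)$ with probability $\epsilon$, and $(0,2)$ otherwise. Use exact gradients elsewhere. This oracle is unbiased, with $\eta^2\sigma^2\le\epsilon$. Since $\Psi(0,2)=y_0$, the plain method stays at $y_0$ until it jumps to the ray $\{(-r,r):r\ge0\}$. It then remains on that ray.

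On the ray, $G(y)=\frac12(y-y^\star)$ and $F(y)-F^\star=\frac14\norm{y-y^\star}^2$. At $y_0$ we have $\norm{G(y_0)}\ge2$. So \eqref{eq:PL} holds at every iterate with $\mu=\ell=\frac12$, and the iterates are bounded uniformly in $\epsilon$. Yet $\Delta_t\ge(1-\epsilon)^t\Delta_0$. Letting $\epsilon\to0$ rules out every bound $\rho^t\Delta_0+C\eta^2\sigma^2$ in which $\rho<1$ and $C$ depend only on $\ell$, $\mu$ and $R$.
\end{example}

\end{document}
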